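# Boosting the Volume Under the ROC Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

With $k$ ordered classes, the counterpart of the AUC is the volume under the ROC surface (VUS), and random guessing achieves $1/k!$. We determine how far a distribution-free VUS guarantee can be boosted. For each $k$ there is a finite set of *levels*. A guarantee strictly between two consecutive levels can be boosted arbitrarily close to the upper one, in polynomial time for fixed $k$, and in general no further. The levels for all $k$ together form one sequence $1,\frac12,\frac14,\frac16,\frac4{27},\dots$ tending to $0$.

Under uniform label noise of known rate, a noise-tolerant guarantee above $\frac16$ can be boosted to the same level as without noise. Thus noise costs nothing with three classes. With four or more classes, every positive noise rate keeps black-box boosters below some level that they could reach without noise.

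## 1 Introduction

**Background.** Many ranking problems have more than two grades. A document may be irrelevant, marginal or relevant, and a patient may be at any of several stages of a disease. With $k$ ordered classes the ROC curve becomes a surface, usually summarized by the volume beneath it [10, 9, 3]. This volume, the VUS, is the probability that $k$ independent examples, one from each class, are ranked in the correct order. For $k=2$ it is the AUC.

Long and Servedio [8] proved two things about $k=2$. A learner whose AUC beats chance on every distribution can be boosted to AUC near 1. Moreover, this survives label noise if the learner tolerates it, although classification accuracy cannot be boosted past the noise rate by black-box methods [6]. We ask what becomes of both statements for general $k$. The first question is an instance of one raised by Kearns [7]: do the attainable accuracies form a discrete hierarchy?

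**Our Results.** We define a finite set $\Lambda_k$ of levels by an explicit min-max formula. A learner that guarantees VUS $\theta$ on every distribution can be boosted to within $\epsilon$ of the smallest level that is at least $\theta$ (Theorem 4). For fixed $k$ this takes $O(\log(1/\epsilon)/\gamma^2)$ calls, where $\gamma$ is the distance from $\theta$ down to the previous level. Each level is an information-theoretic barrier for some concept class (Theorem 5). Consequently, for every concept class with a fixed number $k$ of labels, the supremum of the VUS values attainable in polynomial time lies in $\Lambda_k$ (Corollary 17).

The levels do not become dense as $k$ grows (Theorem 9). For every $k\ge3$, the top of the hierarchy is as follows.

| Guarantee $\theta$ | Limit of boosting |
|---|---|
| $1/2<\theta\le1$ | $1$ |
| $1/4<\theta\le1/2$ | $1/2$ |
| $1/6<\theta\le1/4$ | $1/4$ |
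| $4/27<\theta\le1/6$ | $1/6$ |

We also determine for which $k$ the immunity to noise found in [8] persists. Under uniform label noise of known rate, the first three rows hold for noise-tolerant learners (Theorem 13). These cover every nontrivial guarantee when $k=3$.

For $k\ge4$, the number $\kappa=1/(2e^2)$ is a level. Without noise, a guarantee of $\kappa+\gamma$ can be raised to the next level, however small $\gamma$ is. At noise rate $\eta$, a black-box booster using subexponentially many examples and calls cannot guarantee more than $\kappa+O(k\gamma/\eta)$ (Theorem 15).

We do not give a closed form for all the levels, or the exact limit of noisy boosting when $k\ge4$ and $\theta\le1/6$.

**Related work.** The closest work concerns multiclass boosting through lists of labels. Brukhim, Daniely, Mansour and Moran [2] relate weak accuracy to the size of a learnable list. Bressan et al. [1] obtain hierarchies of thresholds for cost-sensitive losses, given by the values of games on subsets of the labels. We take from these papers the idea that lists describe what boosting leaves unresolved.

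Their losses are averages over single examples. The VUS involves $k$ examples at once, so different confusions compound, and our levels are indexed by *families* of lists. For example, a guarantee of $0.3$ allows classes 1 and 2 to be indistinguishable, or classes 3 and 4, but not both. The threshold $1/2$ alone is the easy part, since a VUS above $1/2$ makes every pairwise AUC exceed $1/2$.

Our potential function extends the bipartite potential of RankBoost [4]. The noise-tolerant booster combines label-independent filtering, as in [8], with the squared-error argument of [11, 5]. The noisy lower bound uses a device of Kalai and Servedio [6]: a weak learner that helps only on distributions the booster cannot produce.

**Methods.** For every set $T$ of labels we run a process that tries to rule out one label of $T$ at each instance. No particular process need succeed. However, we can mix their distributions so that every answer of the weak ranker advances at least one of them. This race continues until the sets that remain permit the desired VUS.

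With noise, a booster can freely reweight regions of the domain, but not the classes inside a region. The VUS itself normalizes each class. These two rescalings suffice above $1/6$, because there the relevant incidence graphs between lists and classes have no cycles. With four classes, two different lists can share two classes without either containing all four. This creates an odds ratio that neither rescaling changes.

**Outline.** Section 2 defines the levels. Section 3 proves that they govern boosting, and Section 4 computes them. Section 5 treats noise. The boosters are first described in a model where distributions are passed to the weak ranker and probabilities are computed exactly. Section 6 implements them from samples.

## 2 Preliminaries

**Rankings and VUS.** Let $c:X\to[k]$ be the target and $\mathcal D$ a distribution on $X$. We call $\mathcal D$ *nontrivial* if each class has positive probability, and write $\mathcal D_i$ for $\mathcal D$ conditioned on $c(x)=i$. For laws $\nu_1,\dots,\nu_k$ on $\mathbf R$, put
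$$\mathrm{vol}(\nu_1,\dots,\nu_k)=\Pr[s_1<\dots<s_k],$$
where the scores $s_i\sim\nu_i$ are independent and ties are broken uniformly at random. This is linear in each argument. When convenient we assume that the laws have no atoms, since spreading each atom uniformly over a newly inserted interval reproduces the tie-breaking.

For a ranker $h:X\to\mathbf R$, define $\mathrm{VUS}(h;\mathcal D)$ by taking $\nu_i$ to be the law of $h(x)$ under $\mathcal D_i$. A ranker may use a fresh random seed for each example. This is only a convenience: the $k$ examples are distinct, so taking seeds from a $k$-wise independent hash of $x$ gives a deterministic ranker with the same expected VUS.

**Definition 1** *A $\theta$-ranker is a procedure that maps each nontrivial distribution $\mathcal D$ to a ranker $h$ with $\mathrm{VUS}(h;\mathcal D)\ge\theta$.*

The *Kolmogorov distance* between two laws is the supremum of the absolute difference of their distribution functions.

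**Lemma 2** *Changing one argument of $\mathrm{vol}$ by Kolmogorov distance $\delta$ changes its value by at most $2\delta$.*

**Proof:** Break ties by attaching a uniform $U\in[0,1]$ to each score and comparing lexicographically. Then $\Pr[(s,U)\le(z,u)]=(1-u)\Pr[s<z]+u\Pr[s\le z]$, which changes by at most $\delta$. Given the other scores, correct ordering requires $(s,U)$ to lie in an interval. $\square$

**Levels.** Imagine that all we know about an example is a list containing its label. The levels are the worst-case values of such knowledge.

**Definition 3** *A* complex *$\mathcal K$ is a family of subsets of $[k]$ that contains all singletons and is closed under taking subsets. A* configuration *$M$ on $\mathcal K$ gives each class $i$ a probability vector $(M_{iT})$ supported on the sets $T\in\mathcal K$ containing $i$. A* scoring *assigns a law $\mu_T$ on $\mathbf R$ to each $T$. Its* value *on $M$ is*
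$$\mathrm{vol}\Big(\sum_TM_{1T}\mu_T,\ \dots,\ \sum_TM_{kT}\mu_T\Big).$$
*Let $\mathrm{val}(M)$ be the supremum of this value over scorings, and set*
$$V(\mathcal K)=\min_{M\text{ on }\mathcal K}\mathrm{val}(M),\qquad \Lambda_k=\{V(\mathcal K):\mathcal K\text{ a complex on }[k]\}.$$

The minimum exists because $\mathrm{val}$ is Lipschitz. The least level is $1/k!$ and the greatest is 1. Write $\lceil\theta\rceil_k$ for the smallest level that is at least $\theta$. For $\theta>1/k!$, the *advantage* $\gamma$ is $\theta$ minus the largest level strictly below $\theta$. Our boosters are given $\theta$ and $\gamma$.

## 3 From one level to the next

The next two theorems identify the limit of boosting.

**Theorem 4** *Given a $\theta$-ranker with advantage $\gamma$ and a nontrivial $\mathcal D$, the algorithm RaceBoost outputs a ranker with VUS at least $\lceil\theta\rceil_k-\epsilon$. It makes $O\big(2^kk^3(k+\log(1/\epsilon))/\gamma^2\big)$ calls.*

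**Theorem 5** *Fix $k$ and $\lambda\in\Lambda_k$. There is a concept class on $O(n)$-bit instances with the following properties.*

*(a) For every $\theta<\lambda$, it has a $\theta$-ranker that learns from random examples in polynomial time.*

*(b) For every algorithm using $2^{o(n)}$ random examples, there are a target and a distribution, with class probabilities $1/k+o(1)$, on which its VUS is at most $\lambda+o(1)$ with probability $1-o(1)$.*

We begin by showing that a ranker which beats a configuration must distinguish two classes within some list.

**Lemma 6** *Let $M$ be a configuration on $\mathcal K$. For $i\in T\in\mathcal K$, let $P_{T,i}$ be a distribution on class $i$. Suppose $h$ has VUS greater than $\mathrm{val}(M)+4k\delta$ on the class distributions $\sum_TM_{iT}P_{T,i}$. Then there are $T\in\mathcal K$, $i,j\in T$ and $z\in\mathbf R$ with*
$$P_{T,i}[h\le z]-P_{T,j}[h\le z]>2\delta.$$

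**Proof:** Suppose not. Let $\mu_T$ be the law of $h$ under $P_{T,\min T}$. The score law of each class $i$ is then within Kolmogorov distance $2\delta$ of $\sum_TM_{iT}\mu_T$. Applying Lemma 2 to each class bounds the VUS by $\mathrm{val}(M)+4k\delta$. $\square$

The optimization problems in Definition 3 can be solved approximately.

**Lemma 7** *Fix $k$. In time $\mathrm{poly}(1/\epsilon)$ one can compute $\mathrm{val}(M)$ and $V(\mathcal K)$ to within $\epsilon$, together with an $\epsilon$-optimal scoring and configuration, respectively.*

**Proof:** Let $N$ be a large multiple of $1/\epsilon$, and round $M$ to multiples of $1/N$. Given an atomless scoring, cut the line into $N$ intervals of equal mass under $\sum_T\mu_T$. Two of the scores share an interval with probability $O(1/N)$. Replace each score by the index of its interval, and round the resulting probabilities to multiples of $1/N^2$. Up to $O(1/N)$, it therefore suffices to maximize the probability of strictly increasing scores over scorings of this form.

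Put $a_i(z)=\Pr[s_1<\dots<s_i\le z]$ and $a_0=1$. Then
$$a_i(z)=a_i(z-1)+a_{i-1}(z-1)\Pr[s_i=z].$$
Scan $z=1,\dots,N$, taking as the state the numbers $a_i(z)$ and $\mu_T(\{1,\dots,z\})$. These are constantly many multiples of $N^{-3k}$, so dynamic programming lists all reachable states in polynomial time. A grid search over $M$ handles $V(\mathcal K)$. $\square$

**Proof of Theorem 4:** Set $\delta=\gamma/(8k)$ and $\xi=\epsilon/(k2^{k+1})$. For each $T\subseteq[k]$ with $|T|\ge2$, RaceBoost keeps functions $F_{T,i}:X\to\mathbf R$, for $i\in T$. They start at zero and always sum to zero. Define
$$Z_{T,i}=\mathbf E_{\mathcal D_i}[e^{-F_{T,i}}],\qquad r_{T,i}=e^{-F_{T,i}}/Z_{T,i}.$$
Let $P_{T,i}$ have density $r_{T,i}$ with respect to $\mathcal D_i$, and let $P_{\{i\},i}=\mathcal D_i$. Call $T$ *finished* if $\prod_{i\in T}Z_{T,i}\le\xi^{|T|}$. Let $\mathcal K$ be the complex of sets that contain no finished set.

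While $V(\mathcal K)<\theta$, do the following.

1. Choose $M$ on $\mathcal K$ with $\mathrm{val}(M)<\theta-\gamma/2$.
2. Call the weak ranker with equally likely classes and class distributions $\sum_TM_{iT}P_{T,i}$.
3. Apply Lemma 6 and fix a suitable seed. This gives $T\in\mathcal K$, $i,j\in T$ and a test $b:X\to\{0,1\}$ with $\mathbf E_{P_{T,i}}b-\mathbf E_{P_{T,j}}b\ge\delta$.
4. Add $2\delta b$ to $F_{T,i}$ and subtract it from $F_{T,j}$.

Since $V(\mathcal K)$ is either at least $\theta$ or at most $\theta-\gamma$, Lemma 7 suffices for the loop condition and for step 1.

By Hoeffding's lemma, step 4 multiplies $Z_{T,i}Z_{T,j}$ by
$$\mathbf E_{P_{T,i}}[e^{-2\delta b}]\ \mathbf E_{P_{T,j}}[e^{2\delta b}]\le e^{-2\delta^2+\delta^2}=e^{-\delta^2}.$$
So a set is finished after at most $\lceil k\ln(1/\xi)/\delta^2\rceil$ updates, and it is never updated again. This bounds the number of calls. At termination $V(\mathcal K)\ge\theta$, and hence $V(\mathcal K)\ge\lceil\theta\rceil_k$.

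Now define the list
$$L(x)=\{i:\ r_{T,i}(x)<1/\xi\text{ for all }T\ni i\text{ with }|T|\ge2\}.$$
If $T$ is finished, then for every $x$,
$$\prod_{i\in T}r_{T,i}(x)=\prod_{i\in T}Z_{T,i}^{-1}\ge\xi^{-|T|},$$
so $T\not\subseteq L(x)$. Thus $L(x)\in\mathcal K$. Each $r_{T,i}$ has mean 1 under $\mathcal D_i$, so Markov's inequality gives $\mathcal D_i[i\notin L(x)]\le2^k\xi$.

Form a configuration by taking, for class $i$, the law of $L(x)$ under $\mathcal D_i$, with $L(x)$ replaced by $\{i\}$ whenever it omits $i$. Choose a scoring whose value on this configuration is at least $V(\mathcal K)-\epsilon/2$. The output ranker draws its score from $\mu_{L(x)}$, and scores empty lists arbitrarily. The replacements account for a loss of at most $k2^k\xi=\epsilon/2$. $\square$

Both of our lower bounds use the following *random instance* of a configuration $M$. The domain consists of pairs $(T,z)$ with $T$ a nonempty list and $z\in\{0,1\}^n$. The distribution $\mathcal D$ picks $T$ with probability $\frac1k\sum_iM_{iT}$ and picks $z$ uniformly. The labels $c(T,z)\in T$ are independent, with $\Pr[c(T,z)=i]$ proportional to $M_{iT}$. Labels on lists of probability zero are arbitrary members of those lists.

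**Lemma 8** *Suppose $h$ is computed from $2^{o(n)}$ examples of the random instance, possibly with noisy labels. With probability $1-o(1)$, every class has probability $1/k+o(1)$ and $\mathrm{VUS}(h;\mathcal D)\le\mathrm{val}(M)+o(1)$.*

**Proof:** Condition on the examples, their true labels and $h$. Let $N(c)$ be the probability that independent $x_1,\dots,x_k\sim\mathcal D$ satisfy $c(x_i)=i$ for all $i$ and are correctly ordered by $h$. The VUS equals $N(c)/\prod_i\mathcal D[c=i]$.

With probability $1-o(1)$ the $x_i$ are distinct and unseen, and their labels are then independent of $h$. Taking $\mu_T$ to be the law of $h(T,z)$ for uniform $z$ gives
$$\mathbf E\,N(c)\le k^{-k}\,\mathrm{val}(M)+o(1).$$
Changing the label of one point $x$ changes $N(c)$ and each $\mathcal D[c=i]$ by at most $k\mathcal D(x)$. Since $\sum_x\mathcal D(x)^2\le2^{-n}$, the bounded differences inequality puts all these quantities within $o(1)$ of their means. $\square$

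**Proof of Theorem 5:** Let $\lambda=V(\mathcal K)$. Take the class of all functions with $c(T,z)\in T$, where $T$ ranges over the nonempty members of $\mathcal K$. Any nontrivial distribution defines a configuration on $\mathcal K$, namely the law of $T$ in each class. Estimating it and applying Lemma 7 proves (a). For (b), apply Lemma 8 to a configuration attaining $V(\mathcal K)$, and average over $c$. $\square$

## 4 Computing the levels

**Theorem 9** *The sets $\Lambda_k$ increase with $k$, and they have the following properties.*

*(a) $\Lambda_3=\{\frac16,\frac14,\frac12,1\}$. For $k\ge4$, the five largest levels are $1,\frac12,\frac14,\frac16,\frac4{27}$.*

*(b) For each $\theta>0$, only finitely many members of $\bigcup_k\Lambda_k$ are at least $\theta$.*

*(c) For $k\ge4$, $\kappa=1/(2e^2)$ is a level.*

Call a two-element set an *edge*. An edge is *short* if its classes are consecutive, and *long* otherwise. An *obstruction* is one of the following families.

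| Obstruction | Cost |
|---|---|
| $j$ disjoint edges, $j=1,2,3$ | $2^{-j}$ |
| a long edge | $1/4$ |
| a triple | $1/6$ |
| two long edges sharing a class | $4/27$ |
| a long edge and an edge disjoint from it | $1/8$ |

**Lemma 10** *Give each member $T$ of an obstruction a law $\mu_T$. Suppose each class covered by the obstruction has as its score law the average of the $\mu_T$ over the members containing it. Then, whatever the laws of the other classes, $\mathrm{vol}$ is at most the cost. In particular, $V(\mathcal K)$ is at most the cost of any obstruction in $\mathcal K$.*

**Proof:** The bounds for disjoint edges and for a triple follow from symmetry and independence.

For a long edge $\{a,b\}$ with $a<b$, condition on all scores except $s_a$ and $s_b$. The event $s_a<s_{a+1}<s_b$ has probability $p(1-p)\le1/4$ for some $p$. An edge disjoint from $\{a,b\}$ contributes a further factor $1/2$.

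For long edges $\{a,b\}$ and $\{a,d\}$, condition on all scores except $s_a,s_b,s_d$. The classes adjacent to $a$ are neither $b$ nor $d$. Their scores determine half-lines $I$ and $J$ such that correct ordering requires $s_b\in I$, $s_d\in J$ and $s_a\notin I\cup J$. With $p=\mu_{\{a,b\}}(I)$ and $q=\mu_{\{a,d\}}(J)$, the probability is at most $pq(1-\frac{p+q}2)\le\frac4{27}$. $\square$

The *standard scoring* sends $\{i\}$ to $i$, a short edge to its midpoint, and a long edge to a uniformly random endpoint.

**Lemma 11** *Suppose $\mathcal K$ contains no obstruction of cost at most $1/6$. Let $\lambda\in\{\frac14,\frac12,1\}$ be the least cost of an obstruction in $\mathcal K$, or 1 if there is none. Then the standard scoring has value at least $\lambda$ on every configuration on $\mathcal K$. Hence $V(\mathcal K)=\lambda$.*

**Proof:** The complex has no triple and at most one long edge. If there is a long edge, every edge meets it. By linearity we may assume that each class uses a single list.

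Suppose $\ell$ classes use the long edge. With probability $2^{-\ell}$ each of them receives its own index. The scores are then nondecreasing, and ties occur only when two classes use the same short edge. If there are $j$ such ties, the value is at least $2^{-\ell-j}$.

If there is no long edge, then $\ell=0$ and the ties are disjoint edges, so $2^{-j}\ge\lambda$. If there is one, each tie involves an endpoint of it that is not using it. Then $\ell+j\le2$, and $\lambda=1/4$. $\square$

The next lemma evaluates the pattern in which classes 1, 3 are confused and so are classes 2, 4. After normalization, its constant is the largest density of the subword 1010 in a binary word. To our recollection that constant is due to R. Kenyon; we include a proof for completeness.

**Lemma 12** *For all laws $\mu,\nu$ we have $\mathrm{vol}(\mu,\nu,\mu,\nu)\le\kappa$. Equality holds for a pair $\mu^*,\nu^*$ for which each of*
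$$\mathrm{vol}(\mu^*,\mu^*,\mu^*,\nu^*),\quad\mathrm{vol}(\mu^*,\nu^*,\nu^*,\nu^*),\quad\mathrm{vol}(\mu^*,\mu^*,\nu^*,\nu^*)$$
*exceeds $\kappa+1/50$.*

**Proof:** Let $u,v$ be the distribution functions of $\mu,\nu$, assumed continuous. Put
$$G(z)=\int_{-\infty}^z(1-v)\,du,\qquad m=u(1-v),\qquad 2a=G(\infty).$$
Integration by parts gives $\int_{-\infty}^zu\,dv=G-m$, so $m\le G$. Conditioning on the third score shows that the volume is $\int(G-m)\,dG$. We may assume $a>0$.

Where $m>0$ we have $dG/m=du/u$, and the remaining points have $dG$-measure zero. Since $G\le u$,
$$\int_z^\infty\frac{dG}m\le\ln\frac1{u(z)}\le\ln\frac1{G(z)}.$$
Subtracting $\int_z^\infty dG/G$ and letting $G(z)\to0$ gives
$$\int\Big(\frac1m-\frac1G\Big)dG\le\ln\frac1{2a}.\tag1$$
For $0<m\le G$ we also have
$$G-m\le a^2\Big(\frac1m-\frac1G\Big)+\frac{\max(G-a,0)^2}{G}.\tag2$$
Indeed, for $G\ge a$ the right side minus the left is $(m-a)^2/m$, and for $G<a$ the inequality follows from $mG\le a^2$. Integrating (2) and using (1) bounds the volume by
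$$a^2\ln\frac1{2a}+a^2\Big(\ln2-\frac12\Big)=a^2\Big(\ln\frac1a-\frac12\Big)\le\frac1{2e^2}.$$

Let $\mu^*$ be uniform on $[0,1]$. Let $\nu^*$ have distribution function $1-1/(ez)$ on $[1/e,1]$, with its remaining mass $1/e$ uniform on $[1,2]$. The alternating volume is
$$\int_{1/e}^1\frac{\ln(ez)}e\cdot\frac{dz}{ez}=\kappa<0.0677.$$
The other three volumes are
$$\frac16\int u^3\,dv=\frac16\int(1-v)^3\,du=\frac{3-e^{-2}}{12e}>0.0878,\qquad\frac12\int u^2(1-v)\,dv=\frac3{4e^2}>0.1.\quad\square$$

**Proof of Theorem 9:** Call a class *isolated* if it lies in no edge. Appending an isolated top class does not change $V$, so $\Lambda_k\subseteq\Lambda_{k+1}$.

(a) Suppose $V(\mathcal K)>4/27$. If $\mathcal K$ has no triple, Lemmas 10 and 11 give $V(\mathcal K)\in\{\frac14,\frac12,1\}$.

Otherwise, since there is at most one long edge, the triple is some $\{a,a+1,a+2\}$. Every edge meets $\{a,a+2\}$. So the only possible non-singleton lists not contained in the triple are $\{a-1,a\}$ and $\{a+2,a+3\}$. Give all subsets of the triple the score $a+1$, and use the standard scoring elsewhere. The scores are nondecreasing, with either one three-way tie or at most two two-way ties. Hence $V(\mathcal K)=1/6$.

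The complexes generated by $\{1,2\}$, by $\{1,3\}$ and by $\{1,2,3\}$, together with the singletons, attain $\frac12,\frac14,\frac16$. For $k=3$ no level is below $1/3!$.

For $k\ge4$, take the edges $\{1,4\}$ and $\{2,4\}$. Score $\{i,4\}$ as $i$ with probability $2/3$ and as 4 otherwise, and score each singleton by its index. This has value at least $4/27$ on every configuration, matching Lemma 10.

(b) Suppose $V(\mathcal K)\ge\theta$. Any $j$ disjoint edges force $V\le2^{-j}$, so a maximal matching has at most $\log_2(1/\theta)$ edges.

Next suppose class $a$ has $r$ neighbors above it. Let each neighbor use its edge to $a$, and let $a$ use these edges with equal probability. Write $y_1,\dots,y_r$ for the neighbors' scores, and $y'_j$ for an independent copy of $y_j$. The value of any scoring is at most
$$\frac1r\sum_j\Pr[y'_j<y_l\text{ for all }l\ne j]=\frac1r\sum_j\Pr[y_j\text{ is the least}]=\frac1r.$$
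The same holds for neighbors below $a$, so all degrees are at most $2/\theta$. Thus at most $n_0=2(1+2/\theta)\log_2(1/\theta)$ classes are not isolated.

If $k>2n_0+1$, two consecutive classes are isolated. Deleting the upper one does not change $\mathrm{val}(M)$ for any $M$. Deletion clearly cannot lower it. Conversely, in an atomless scoring of the smaller problem, linearity lets us give the lower class a constant score $z$ without loss. We then restore the deleted class with a score just above $z$. Repeating this shows that $V(\mathcal K)\in\Lambda_{k_0}$ for some $k_0$ depending only on $\theta$.

(c) Take the edges $\{1,3\}$ and $\{2,4\}$. The configuration in which the first four classes use these edges has value at most $\kappa$, by Lemma 12. Conversely, score subsets of $\{1,3\}$ by $\mu^*$, subsets of $\{2,4\}$ by $\nu^*$, and higher classes by their indices. This achieves $\kappa$ on every configuration. $\square$

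## 5 Boosting under label noise

**The noise model.** At noise rate $\eta<1$, each label is independently replaced, with probability $\eta$, by a uniform element of $[k]$. Write $\mathcal D^\eta$ for the resulting distribution of pairs $(x,y)$. The rate is known. A *noise-tolerant $\theta$-ranker* takes $\mathcal D^\eta$, for any nontrivial $\mathcal D$ and any $\eta<1$, and returns $h$ with $\mathrm{VUS}(h;\mathcal D)\ge\theta$.

We use two facts. First, keeping each example with a probability $\omega(x)$ that ignores its label preserves the noise model. Second, for any bounded $g$,
$$\mathbf E\big[g(x)\mathbf 1[c(x)=i]\big]=\frac{\mathbf E\big[g(x)(\mathbf 1[y=i]-\eta/k)\big]}{1-\eta}.\tag3$$

**Above 1/6, noise costs nothing.**

**Theorem 13** *Let $k\ge3$, $\theta>1/6$ and $\eta<1$, and suppose each class has probability at least $\pi$. Given $\mathcal D^\eta$ and a noise-tolerant $\theta$-ranker with advantage $\gamma$, the algorithm CellBoost outputs a ranker with VUS at least $\lceil\theta\rceil_k-\epsilon$. It makes $\mathrm{poly}(k,1/\pi,1/\gamma,1/\epsilon)$ calls.*

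We make no attempt to optimize the polynomial. Set
$$\delta=\frac\gamma{100},\qquad\beta(u)=\frac{\delta^3u^5}8,\qquad t=\frac{\epsilon\pi}{k^4},\qquad s=\frac{\delta\beta(t)^2}4,\qquad\tau=\frac{\delta\beta(s)^2}8.$$
CellBoost maintains $q:X\to[0,1]^k$, initially zero. The *discrepancy* of $g:X\to[0,1]$ for class $i$ is $\mathbf E[g\,(\mathbf 1[c=i]-q_i)]$, which is available through (3). If its absolute value is at least $\tau$, we call $g$ a *witness*.

To *update* with a witness, add $\pm\tau g$ to $q_i$, with the sign of the discrepancy, and clip to $[0,1]$. This lowers $\sum_i\mathbf E(q_i-\mathbf 1[c=i])^2$ by at least $\tau^2$. The sum starts at 1, so there are at most $\tau^{-2}$ updates.

Let $A(T,u)=\{x:q_i(x)\ge u\text{ for all }i\in T\}$. Call $T$ *$u$-heavy* if $\mathcal D[A(T,u)]\ge u$. Let $\mathcal K$ be the complex generated by the singletons and the $t$-heavy edges. Each round performs the first applicable step below.

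1. If some $\mathbf 1[q_i<t]$ is a witness for class $i$, update.
2. If there is an $s$-heavy triple, apply Lemma 14 to it with $u=s$, and update.
3. If $\mathcal K$ contains an obstruction of cost less than $\theta$, apply Lemma 14 to it with $u=t$, and update.
4. Stop. Apply the standard scoring to $L(x)=\{i:q_i(x)\ge t\}$, scoring arbitrarily if $L(x)$ is empty or outside $\mathcal K$.

**Lemma 14** *In steps 2 and 3, one call to the weak ranker yields a possibly randomized test whose discrepancy exceeds $4\tau$ in absolute value. Fixing a suitable seed therefore gives a witness.*

**Proof:** Write $\beta=\beta(u)$. For each member $T$ of the obstruction, partition $A(T,u)$ by the values $\lfloor q_i(x)/(\delta u)\rfloor$, $i\in T$. There are at most $(2/(\delta u))^3$ cells. Let $C_T$ be the most probable one. For $i\in T$ we have $\mathbf E[q_i\mathbf 1_{C_T}]\ge\beta$, and $q_i$ varies on $C_T$ by a factor of at most $1+\delta$.

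If the obstruction consists of two edges sharing a class $a$, put $w_T=\beta/\mathbf E[q_a\mathbf 1_{C_T}]$. Otherwise put $w_T=1$. In both cases $\beta\le w_T\le1$. Call the weak ranker on the distribution filtered by
$$\omega=\frac14\Big(\delta\beta^2+\sum_Tw_T\mathbf 1_{C_T}\Big),$$
which is nontrivial because $\omega>0$. Let $h$ be the answer.

Fix a class $i$ covered by the obstruction. Its true filtered distribution is proportional to $\omega\mathbf 1[c=i]\mathcal D$. We compare this with the *model distribution*, proportional to $\omega q_i\mathcal D$.

Expand $4\omega q_i\mathcal D$ according to the definition of $\omega$. Each term with $T\ni i$ has mass at least $\beta^2$, and if there are two such terms their masses are equal. The constant term has mass at most $\delta\beta^2$. Terms with $T\not\ni i$ occur only in step 3, where no triple is $s$-heavy. There are at most two of them, and each has mass at most
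$$\mathbf E[q_i\mathbf 1_{C_T}]\le s+\mathcal D[A(T\cup\{i\},s)]\le2s=\delta\beta^2/2.$$
So the model distribution is within total variation distance $3\delta$ of the average of the distributions $\mathcal D|C_T$ over $T\ni i$.

Suppose every test $\omega\mathbf 1[h\le z]$, with $z\in\mathbf R\cup\{\infty\}$, had absolute discrepancy at most $4\tau$ for every covered class. For each such class, the true and model score laws would be within Kolmogorov distance
$$8\tau/\mathbf E[\omega q_i]\le32\tau/\beta^2\le4\delta.$$
Let $\mu_T$ be the law of $h$ under $\mathcal D|C_T$. Each covered class would then have a score law within $7\delta$ of the form required in Lemma 10. At most six classes are covered, and the cost is at most $\theta-\gamma$. Lemma 2 would bound the VUS of $h$ by $\theta-\gamma+84\delta<\theta$, a contradiction. $\square$

**Proof of Theorem 13:** The algorithm stops after at most $\tau^{-2}$ updates. At that point $\mathcal K$ has no obstruction of cost less than $\theta$. By Lemma 11, the standard scoring has value at least $\lceil\theta\rceil_k$ on every configuration on $\mathcal K$.

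Because step 1 does not apply, $\mathcal D[c=i,\ i\notin L]\le t+\tau\le2t$. Because step 2 does not apply, $\mathcal D[L\notin\mathcal K]\le\binom k3s+\binom k2t$. So under $\mathcal D_i$, the list belongs to $\mathcal K$ and contains $i$ except with probability $k^3t/\pi$. Summing over the classes, the loss in VUS is at most $\epsilon$. $\square$

**With four classes, any noise is costly.** Here the weak ranker is an oracle, which may depend on the target. It receives a labeled sample, a noise rate $\eta'$, and a lower bound $\pi'$ on the class probabilities. The booster may submit any inputs, including samples that it has reweighted or relabeled. Its computation is unrestricted.

**Theorem 15** *Fix $k\ge4$, $0<\eta<1$ and $0<\gamma\le\eta/(400k)$. There are a distribution $\mathcal D$ on $O(n)$-bit instances, a random target $c$, and oracles $W_c$ with the following properties.*

*(a) $W_c$ is a noise-tolerant $(\kappa+\gamma)$-ranker for $c$. On every distribution with class probabilities at least $\pi'$, and at every noise rate $\eta'<1$, it succeeds with probability $1-o(1)$ from $\mathrm{poly}(n,1/\pi',1/(1-\eta'))$ examples.*

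*(b) Suppose a booster draws $2^{o(n)}$ examples from $\mathcal D^\eta$ and makes $2^{o(n)}$ calls to $W_c$. With probability $1-o(1)$, every class has probability $1/k+o(1)$ and the booster's VUS is at most $\kappa+800k\gamma/\eta+o(1)$.*

Without noise, RaceBoost takes a guarantee of $\kappa+\gamma$ arbitrarily close to the first level above $\kappa$. That level does not depend on $\gamma$, so for small $\gamma$ it exceeds the bound in (b).

**Proof:** Let $A=\{1,2,3\}$, $B=\{2,3,4\}$ and $\alpha=400k\gamma/\eta$. Use the random instance of the configuration
$$M_{1A}=M_{4B}=1,\qquad M_{2B}=M_{3A}=1-\alpha,\qquad M_{2A}=M_{3B}=\alpha,$$
in which each class $i\ge5$ uses $\{i\}$. The domain includes only these lists. By Lemma 12, $\mathrm{val}(M)\le\kappa+2\alpha$. An *exception* is a point of class 2 with list $A$, or a point of class 3 with list $B$.

*The oracle.* Put $m_1=\lceil2n/\pi'\rceil$. The oracle takes $m$ examples, where $m$ is a sufficiently large polynomial in $m_1$ and $1/(1-\eta')$. Let $Z$ be the set of distinct points among the first $m_1$ examples whose true class is 2 or 3. If $|Z|\ge n$ and $Z$ contains at most $200\gamma|Z|$ exceptions, the oracle *reveals*: it returns $c$ itself.

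Otherwise it returns a *default ranker*, which depends only on its input. This ranker scores list $A$ by $\mu^*$, list $B$ by $\nu^*$, and list $\{i\}$ as $i$. There is one override: a point occurring at least $\sqrt m$ times is scored by $\mu^*$ if its plurality label is 2, and by $\nu^*$ if its plurality label is 3.

*Proof of (a).* Call a point *large* if its probability is at least $1/(nm_1^2)$, and *special* if it is large or an exception. By Chernoff bounds, with probability $1-o(1)$ every large point occurs at least $\sqrt m$ times, and every point occurring that often has the correct plurality label.

In that case the default ranker scores class 1 by $\mu^*$ and class 4 by $\nu^*$. It scores the special points of class 2 by $\mu^*$ and those of class 3 by $\nu^*$. Suppose special points make up at least a $50\gamma$ fraction of class 2 or of class 3. By linearity and Lemma 12, the default ranker then has VUS greater than $\kappa+\gamma$, so either output is acceptable. The slack in Lemma 12 also allows $\mu^*$ and $\nu^*$ to be discretized.

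Suppose instead that both fractions are below $50\gamma$. Let $K$ of the first $m_1$ draws have class 2 or 3. With probability $1-o(1)$, we have $K\ge2n$, at most $100\gamma K$ of these draws are special, and only large points are repeated. Then $|Z|\ge K/2\ge n$, and $Z$ has at most $200\gamma|Z|$ exceptions. The oracle reveals, and its VUS is 1.

*Proof of (b).* Run the booster with an oracle that always returns the default ranker. Its calls then depend only on its examples and its coins. With probability $1-o(1)$ the examples are distinct points. Condition on them and on the coins.

The true labels remain independent. Any observed label has likelihood between $\eta/k$ and 1. Hence, given that a point has class 2 or 3, it is an exception with probability at least $\alpha\eta/k=400\gamma$.

Fix one call, and condition also on which points have class 2 or 3. This determines $Z$. If $|Z|\ge n$, a Chernoff bound shows that $W_c$ would reveal with probability at most $e^{-50\gamma n}$. By a union bound over the calls, the real run coincides with this one with probability $1-o(1)$. The output of this run is computed from the examples alone, so Lemma 8 completes the proof. $\square$

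## 6 Implementing the boosters from random examples

An *efficient $\theta$-ranker* for a concept class on $n$-bit instances receives random examples and a lower bound $\pi$ on the class probabilities. It runs in time $\mathrm{poly}(n,1/\pi)$. With probability at least $2/3$, it outputs a polynomial-time ranker with VUS at least $\theta$. A noise-tolerant one also receives $\eta$, and its time may depend polynomially on $1/(1-\eta)$.

Both boosters can check whether a call has produced the test they need, so failed calls are repeated. Seeds are found by trial. A quantity bounded above by 1, whose mean over seeds exceeds $2\Delta$, is at least $\Delta$ with probability at least $\Delta$.

**RaceBoost.** Draw $m$ examples from each class and run the algorithm on the empirical distributions. The weak ranker is fed by resampling, with balanced classes.

A test is specified by the weak ranker's input and coins, a seed, and an instance whose score serves as the threshold. Each $F_{T,i}$ is $2\delta$ times an integer combination of tests. So $L$ is specified by the tests, the indices of the updates, and some integer cutoffs. This description has polynomial length, independent of $m$.

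By Hoeffding's inequality and a union bound over descriptions, a polynomial $m$ makes every $\mathcal D_i[L=T]$ agree with its empirical value to within $\epsilon/(k2^k)$. The true and empirical VUS of the output then differ by at most $\epsilon$.

**CellBoost.** Produce the filtered distributions by rejection sampling. Since $\omega\ge\delta\beta(s)^2/4$, the acceptance probability and all filtered class probabilities are at least inverse polynomial. Using (3) and fresh examples in each round, estimate every required expectation to within $\tau/10$. Uniform convergence for thresholds on the line handles all values of $z$ together.

Update only when an estimated discrepancy has absolute value at least $3\tau/2$. Every update then uses a true witness. Lemma 14 and the seed search supply a test with absolute discrepancy at least $2\tau$, which is detected.

Sets declared $u$-heavy have $\mathcal D[A(T,u)]\ge u/2$, and the others have $\mathcal D[A(T,u)]\le2u$. Each chosen cell has at least half the probability of the best cell. The weights $w_T$ are correct to within a factor $1\pm\delta$. Thus the error terms in Lemma 14 and Theorem 13 grow by constant factors, which we absorb by shrinking $\delta$ and $t$. The function $q$ is evaluated in polynomial time by replaying its updates.

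We have proved the following.

**Theorem 16** *Suppose a concept class has an efficient $\theta$-ranker with advantage $\gamma$. For fixed $k$, a ranker with VUS at least $\lceil\theta\rceil_k-\epsilon$ can be learned with probability at least $2/3$ in time $\mathrm{poly}(n,1/\pi,1/\gamma,1/\epsilon)$.*

*If the weak ranker is noise-tolerant, $k\ge3$ and $\theta>1/6$, the same VUS can be reached from $\mathcal D^\eta$ in time $\mathrm{poly}(n,k,1/\pi,1/\gamma,1/\epsilon,1/(1-\eta))$.*

**Corollary 17** *Fix $k$. For any concept class, the supremum $\theta^*$ of the constants $\theta$ for which it has an efficient $\theta$-ranker belongs to $\Lambda_k$. Every member of $\Lambda_k$ arises in this way.*

**Proof:** Random guessing gives $\theta^*\ge1/k!$. If $\theta^*$ were not a level, we could choose $\theta$ with $1/k!<\theta<\theta^*$ and no level in $[\theta,\theta^*]$. Theorem 16 would then give an efficient ranker with a guarantee above $\theta^*$, a contradiction. The second statement follows from Theorem 5. $\square$

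## References

[1] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Of dice and games: A theory of generalized boosting. arXiv:2412.08012, 2024.

[2] N. Brukhim, A. Daniely, Y. Mansour, and S. Moran. Multiclass boosting: Simple and intuitive weak learning criteria. In *NeurIPS*, 2023.

[3] S. Clémençon, S. Robbiano, and N. Vayatis. Ranking data with ordinal labels: optimality and pairwise aggregation. *Machine Learning*, 91, 2013.

[4] Y. Freund, R. Iyer, R. E. Schapire, and Y. Singer. An efficient boosting algorithm for combining preferences. *Journal of Machine Learning Research*, 4, 2003.

[5] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

[6] A. Kalai and R. Servedio. Boosting in the presence of noise. *Journal of Computer and System Sciences*, 71(3):266–290, 2005.

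[7] M. Kearns. Thoughts on hypothesis boosting. Manuscript, 1988.

[8] P. Long and R. Servedio. Boosting the area under the ROC curve. In *NIPS*, 2007.

[9] C. T. Nakas and C. T. Yiannoutsos. Ordered multiple-class ROC analysis with continuous measurements. *Statistics in Medicine*, 23, 2004.

[10] B. K. Scurfield. Multiple-event forced-choice tasks in the theory of signal detectability. *Journal of Mathematical Psychology*, 40, 1996.

[11] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *IEEE Conference on Computational Complexity*, 2009.
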